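# An Online Hierarchical Algorithm for Extreme Clustering with Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobren, Monath, Krishnamurthy and McCallum proved that the online algorithm Perch builds a tree of perfect dendrogram purity when the data is separable. One outlier is enough to void this guarantee. We introduce Roost, a deterministic online algorithm whose error is proportional to the number of outliers. If the data becomes separable after deleting $z$ arbitrary points, then Roost's tree becomes perfectly pure after deleting $O(z)$ points. This holds after every insertion, for every arrival order and for clusters of any number and size, and the algorithm is not told $z$. For any fixed $\varepsilon>0$, an insertion takes $O(N^{1+\varepsilon})$ amortized time and moves $O(N^{\varepsilon})$ amortized leaves. We show that error $\Omega(z)$, amortized time $\Omega(N)$ and $\Omega(\log N)$ amortized moves are unavoidable. A randomized mode takes $O(N\log^2N)$ amortized time and has expected error $O(z\log^2N)$.

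## 1 Introduction

In entity resolution and similar tasks, the number of clusters $K$ grows with the number of points $N$, and most clusters are small. Kobren et al. [12] call this setting *extreme clustering*. Their algorithm, Perch, inserts points into a cluster tree one at a time and repairs the tree with rotations. Their main theorem assumes that every within-cluster distance is smaller than every between-cluster distance. It concludes that the tree has dendrogram purity 1 for every arrival order. Grinch [14] later reached the same conclusion under model-based separation, which allows chain-shaped clusters.

Neither theorem covers data that violates its assumption at a single point. The failure is real: one outlier can force a rotation scheme to misplace a third of the data (Fact 2). Robust hierarchical methods exist [4, 5], but they are offline, take the noise level as input, and need every cluster to be several times larger than the *total* number of outliers. For clusters of five points, they tolerate no outliers at all.

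This paper gives an online guarantee with none of these restrictions. For each integer $L\ge1$, our algorithm maintains a tree with the following property (Theorem 2). For every set $Z$ of points there is a set $W\supseteq Z$ with $|W|\le31^L|Z|$ such that every clustering that is separable outside $Z$ is recovered exactly outside $W$. An insertion takes $O(LN^{1+1/L}\log N)$ amortized time and moves $O(LN^{1/L})$ amortized leaves. Taking $Z=\emptyset$ recovers the guarantee of [12]. For equal-sized clusters and fixed $L$, the dendrogram purity is $1-O(|Z|/N)$, whatever the value of $K$.

The proof has two parts. We first show that merging by supermajority confines the damage done by outliers to the subtrees in which they are dense. We then apply this one statement in two ways to obtain an online algorithm. Treating the errors of the current tree as outliers shows that an update is accurate. Treating the newly arrived points as outliers shows that the update moves few leaves.

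## 2 The Clustering Problem

A dataset $X$ consists of $N$ points with a symmetric dissimilarity $d\ge0$, where $d(x,x)=0$. We call its values distances, although we never use the triangle inequality. Evaluating $d$ takes unit time.

A *cluster tree* $\mathcal T$ is a rooted binary tree whose leaves are the points of $X$. We identify each node with its set of leaves. For $W\subseteq X$, let $\mathcal T-W$ be the cluster tree on $X\setminus W$ whose nodes are the nonempty sets $A\setminus W$ with $A\in\mathcal T$.

**Definition 1 (Dendrogram purity [10]).** Let $\mathcal C^\star$ be a partition of $X$, and let $\mathcal P^\star\neq\emptyset$ be the set of unordered pairs of distinct points that share a cluster. Then
$$
\mathrm{DP}(\mathcal T)=\frac1{|\mathcal P^\star|}\sum_{C\in\mathcal C^\star}\ \sum_{\{x,y\}\subseteq C,\ x\ne y}\frac{|\mathrm{LCA}(x,y)\cap C|}{|\mathrm{LCA}(x,y)|}.
$$

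The purity equals 1 exactly when every cluster is a node. An online algorithm must hold a tree on the points seen so far, and we also measure how much that tree changes.

**Definition 2 (Moves).** Suppose that inserting $x$ turns $\mathcal T$ into $\mathcal T'$. The insertion *moves* $k$ leaves if $k$ is the size of a smallest set $M\ni x$ with $\mathcal T-M=\mathcal T'-M$.

Relocating a subtree can thus cost as many moves as it has leaves.

## 3 Tree Construction

### 3.1 Preliminaries

**Definition 3 (Isolation).** For $t\ge0$, a set $C\subseteq S$ is *$t$-isolated* in $S$ if $d(x,y)\le t$ for all $x,y\in C$, and $d(x,y)>t$ for all $x\in C$ and $y\in S\setminus C$. It is *isolated* if it is $t$-isolated for some $t$.

A clustering is *separable* in the sense of [12] when all its clusters are $t$-isolated for one common $t$. We let the threshold depend on the cluster, and we allow outliers.

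**Assumption 1 (Separability up to outliers).** There is a set $Z\subseteq X$ such that $C\setminus Z$ is isolated in $X\setminus Z$ for every $C\in\mathcal C^\star$.

Distances involving $Z$ are unrestricted. Since the algorithm knows neither $Z$ nor $\mathcal C^\star$, one tree has to serve all choices of them.

**Definition 4 (Robustness).** A cluster tree $\mathcal T$ on $X$ is *$\lambda$-robust* if for every $Z\subseteq X$ there is a set $W\supseteq Z$ with $|W|\le\lambda|Z|$ and the following property: for every set $C$ that is isolated in $X\setminus Z$, the set $C\setminus W$ is empty or is a node of $\mathcal T-W$.

Each cluster may also be given its own outliers. If deleting $z$ points makes what remains of a nonempty set $C$ isolated, then some node of a $\lambda$-robust tree differs from $C$ in at most $\lambda z$ points. Robustness also controls the purity of the whole tree, outliers included.

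**Fact 1.** *Let $\mathcal T$ be $\lambda$-robust, let Assumption 1 hold, and let $m$ be the size of the largest cluster. Then*
$$
\mathrm{DP}(\mathcal T)\ge1-\frac{2\lambda(m-1)|Z|}{|\mathcal P^\star|}.
$$
*If all clusters have the same size $m\ge2$, the bound is $1-4\lambda|Z|/N$.*

*Proof.* Take $W$ from Definition 4. We bound the total amount by which the terms of Definition 1 fall short of 1. Pairs that meet $W$ contribute at most $(m-1)|W|$.

For each cluster $C\not\subseteq W$, let $V_C$ be the least node containing $C\setminus W$. Then $V_C\setminus W=C\setminus W$, so the nodes $V_C$ are pairwise disjoint. A pair in $C\setminus W$ with least common ancestor $A$ loses $1/|A|$ for each point $w\in A\setminus C$. Every such $w$ lies in $V_C\cap W$.

Fix $w\in V_C\setminus C$. For a proper ancestor $A\subseteq V_C$ of $w$, let $a_A$ count the points of $C\setminus W$ in the child of $A$ that contains $w$, and let $b_A$ count those in the other child. The total loss due to $w$ is
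$$
\sum_A\frac{a_Ab_A}{|A|}\le\sum_{A:\,a_A>0}b_A\le m-1,
$$
because the lowest $A$ with $b_A>0$ has $a_A=0$. Summing over $w$ adds at most $(m-1)|W|$. ∎

### 3.2 Rotations and a Single Outlier

In the proof of the theorem of [12], rotations lift the new point to its place, and the tree induced on the earlier points does not change. No rule of this kind is robust.

**Fact 2.** *Suppose an online algorithm attains purity 1 for every separable clustering and never changes the tree induced on earlier points. Then there are $3m+1$ points on the line, and a clustering satisfying Assumption 1 with $|Z|=1$, for which its tree has purity at most $13/15$. At least $m$ points must be deleted to make that tree pure.*

*Proof.* Present the points $0,10,21$. The clustering $\{0,10\},\{21\}$ is separable, so $0$ and $10$ become siblings. Now add points until there are groups $A,U,B$ of $m$ points each at $0,12,21$.

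The clustering $A,\ U\cup\{10\},\ B$ is separable, so these three sets are nodes. The tree on the first three points is unchanged, so $B$ is a child of the root.

Take $Z=\{10\}$ and the clusters $A,\ U\cup B,\ Z$. This clustering is separable outside $Z$. It has fewer than $5m^2/2$ pairs, and each of the $m^2$ pairs between $U$ and $B$ has purity less than $2/3$. Hence $\mathrm{DP}\le1-\frac13\cdot\frac25=\frac{13}{15}$. The tree remains impure as long as each of $A,U,B$ has a surviving point. ∎

### 3.3 Supermajority Merges

Our basic operation is stated for graphs, because we will apply it to graphs that do not come from $d$.

A *schedule* on a set $V$ is an increasing sequence of graphs $G_0\subseteq G_1\subseteq\dots\subseteq G_\ell$ on $V$, where $G_0$ is edgeless and $G_\ell$ is complete. A *sweep* starts with each point in its own block. At stage $i$, two blocks $A,B$ are *eligible* if $G_i$ has at least $\frac78|A||B|$ edges between them. The sweep merges eligible pairs, in any order, until none remains. Let $\Pi_i$ be the partition at the end of stage $i$. The merges form a cluster tree $\mathcal R$.

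For $Z\subseteq V$, the *shadow* $\mathrm{sh}(Z)$ is the union of all nodes $A\in\mathcal R$ with $|A\cap Z|\ge|A|/31$. The maximal such nodes are disjoint, so
$$
Z\subseteq\mathrm{sh}(Z),\qquad|\mathrm{sh}(Z)|\le31|Z|.\tag{1}
$$

**Theorem 1.** *Let $C,D,Z$ partition $V$. Suppose that in $G_i$ the set $C$ is a clique and there is no edge between $C$ and $D$. Let $x\in C\setminus\mathrm{sh}(Z)$ and $y\in V\setminus\mathrm{sh}(Z)$. Then $x$ and $y$ share a block of $\Pi_i$ if and only if $y\in C$.*

*Proof.* We consider only leaves and nodes formed by the end of stage $i$. For such a node $A$, let $p_A,q_A,z_A$ be the numbers of its points in $C,D,Z$. Call $A$ *dirty* if $z_A\ge|A|/2$. In that case $p_A+q_A\le z_A$.

*Step 1. If $A$ and $B$ are merged and neither is dirty, then $p_A-q_A$ and $p_B-q_B$ are both positive or both negative.*

Otherwise $(p_A-q_A)(q_B-p_B)\ge0$, which rearranges to
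$$
p_Aq_B+q_Ap_B\ \ge\ \tfrac12(p_A+q_A)(p_B+q_B)\ >\ \tfrac18|A||B|.
$$
The left side counts pairs that are non-edges in $G_i$ and in all earlier graphs. So $A$ and $B$ were not eligible, a contradiction.

*Step 2. Every node satisfies $\min(p_A,q_A)\le z_A$.*

This holds at leaves. Suppose it holds for the children $A,B$ of a node. If one child, say $B$, is dirty, then $p_B\le z_B$ and $q_B\le z_B$, so whichever bound holds for $A$ also holds for $A\cup B$. If neither is dirty, then by Step 1 the minimum is attained on the same side in both, and the two bounds add.

*Step 3. Every ancestor $A$ of $x$ satisfies $q_A\le z_A$ and $p_A>\frac{29}{31}|A|$.*

Since $x\notin\mathrm{sh}(Z)$, each ancestor has $z_A<|A|/31$. The first inequality therefore implies the second. We prove the first by induction from the leaf $x$, where it is trivial. Suppose it holds for $A$, and let $A$ be merged with $B$. Then $A$ is not dirty and $p_A>q_A$. If $B$ is dirty, then $q_B\le z_B$. If not, Step 1 gives $p_B>q_B$, and Step 2 again gives $q_B\le z_B$. Adding the bounds for $A$ and $B$ completes the induction.

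Steps 1–3 are symmetric in $C$ and $D$. So if $y\in D$, more than $29/31$ of its block lies in $D$, and that block is not the block of $x$. If $y\in C$ and the two points lie in different blocks $A,B$ of $\Pi_i$, then the number of edges between these blocks is at least
$$
p_Ap_B>\tfrac{841}{961}|A||B|>\tfrac78|A||B|.
$$
This contradicts the end of stage $i$. ∎

The shadow depends on $Z$ but not on $C$ or $i$. One exceptional set therefore serves all clusters at all scales. Applied to the graphs $\{xy:d(x,y)\le t\}$, the theorem already gives a 31-robust tree offline.

## 4 Scaling

Repeating a full sweep after each insertion would take at least quadratic time per point, and we would have no control over the number of moves. Instead, we let the existing tree stand in for all distances among its own points.

### 4.1 Extending a Tree

A *timed tree* is a cluster tree together with a bottom-up order of its merges and a height $h\ge0$ for each merge. Heights are nondecreasing in this order, and leaves have height 0.

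Let $\mathcal P$ be a timed tree on a possibly empty set $S$, and let $Y$ be a nonempty batch of new points.

> **Algorithm 1:** $\mathtt{Extend}(\mathcal P,Y)$
>
> 1. For each merge of $\mathcal P$, create a *tree event* whose value is the height of the merge. It adds all edges between the two merged nodes.
> 2. For each pair $\{x,y\}\subseteq S\cup Y$ of distinct points that meets $Y$, create a *pair event* of value $d(x,y)$. It adds the edge $xy$.
> 3. Sort the events by value, keeping the tree events in their order in $\mathcal P$. Let $G_i$ be the graph formed by the first $i$ events.
> 4. Sweep this schedule. The height of each merge is the value of the current event. Return the resulting timed tree $\mathcal R$.

To apply $\mathtt{Extend}$ repeatedly, we need a form of robustness that keeps track of heights.

**Definition 5 (Cover).** Let $\mathcal P$ be a timed tree on $S$, and let $Z\subseteq W\subseteq S$. We say that $W$ *covers* $Z$ in $\mathcal P$ if, for every $t\ge0$ and every set $C$ that is $t$-isolated in $S\setminus Z$,
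$$
h(\mathrm{LCA}(x,y))\le t\iff y\in C\qquad\text{for all }x\in C\setminus W,\ y\in S\setminus W.
$$

If $W$ covers $Z$, it has the property required in Definition 4. Indeed, for $x\in C\setminus W$, the highest ancestor of $x$ of height at most $t$ meets $S\setminus W$ in exactly $C\setminus W$.

**Fact 3 (Accuracy).** *Let $Z\subseteq S\cup Y$, and suppose $W$ covers $Z\cap S$ in $\mathcal P$. Then $Z$ has a cover in $\mathcal R$ of size at most $31(|W|+|Z\cap Y|)$.*

*Proof.* Put $Z'=W\cup(Z\cap Y)$, which contains $Z$. Let $C$ be $t$-isolated in $(S\cup Y)\setminus Z$, and let $i$ be the number of events of value at most $t$.

Two points of $S$ are adjacent in $G_i$ exactly when their least common ancestor in $\mathcal P$ has height at most $t$. Any other two points are adjacent exactly when their distance is at most $t$. The set $C\cap S$ is $t$-isolated in $S\setminus Z$. By the choice of $W$, it follows that $C\setminus Z'$ is a clique of $G_i$ with no edges to the other points outside $Z'$.

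Two points share a block of $\Pi_i$ exactly when their least common ancestor in $\mathcal R$ has height at most $t$. By Theorem 1, $\mathrm{sh}(Z')$ covers $Z$. Its size is bounded by (1). ∎

The second application of Theorem 1 makes no assumption about the data.

**Fact 4 (Stability).** *There is a set $M\supseteq Y$ with $|M|\le31|Y|$ and $\mathcal R-M=\mathcal P-M$.*

*Proof.* Let $M=\mathrm{sh}(Y)$. Let $A$ be an internal node of $\mathcal P$, and let its tree event be event $i$. In $G_i$, the set $A$ is a clique with no edges to $S\setminus A$. Theorem 1, with $Y$ in the role of $Z$, shows that $A\setminus M$ is empty or is a node of $\mathcal R-M$. So every node of $\mathcal P-M$ is a node of $\mathcal R-M$. Both are binary trees on the same leaves, so they are equal. ∎

### 4.2 Maintaining Edge Counts

Tree events can add quadratically many edges, but these edges never need to be listed.

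**Fact 5 (Time).** *Let $n=|S\cup Y|\geq 2$ and $s=|Y|$. Then $\mathtt{Extend}(\mathcal P,Y)$ can be run in $O(ns\log n)$ time.*

*Proof.* There are $O(ns)$ events, so sorting fits within the bound. Call a block *marked* if it meets $Y$. There are at most $s$ marked blocks. Call the components of $G_i[S]$ *groups*; they are nodes of $\mathcal P$. We maintain the invariant that every unmarked block lies within one group and every group contains at most one unmarked block. In particular, no edge joins two unmarked blocks.

We store the number $e(A,B)$ of edges between each marked block $A$ and each other block $B$. For each group $g$ we store its unmarked block, if any, and the numbers $|A\cap g|$ for all marked $A$. We also store block sizes and a block label for each point. Relabeling the smaller block at each merge costs $O(n\log n)$ in total. There are four operations.

- *A pair event* increments at most one count.
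- *A tree event* joins groups $g,g'$, say with $|g|\le|g'|$. Consider each $x\in g$, and let $A$ be its block. For every marked $B\ne A$, add $|B\cap g'|$ to $e(A,B)$. If $A$ is marked and $g'$ has an unmarked block $U'$, also add $|U'|$ to $e(A,U')$. This accounts for all new edges between distinct blocks, except those between two unmarked blocks. If both groups have an unmarked block, those two blocks are now completely joined, so we merge them and add their counts. Finally, we add the stored numbers of the two groups. The cost is $O(s|g|)$.
- *Merging a marked block with an unmarked block $U$* costs $O(s)$, because $U$ lies in one group and has edges only to marked blocks.
- *Merging two marked blocks* costs $O(n)$ and happens fewer than $s$ times.

The sum of $|g|$ over all tree events is at most $n\log_2n$, since a point's group at least doubles whenever the point is on the smaller side.

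It remains to find the eligible pairs. A merged block takes over the record of one of its parts, a marked part if there is one. Sizes only grow, so a pair of records can become eligible only when its count increases. We push a pair onto a work list whenever its count increases. When we pop it, we test it if both records are still in use. A stage ends when the list is empty. This adds constant work per update. ∎

### 4.3 Random Leaders

Our faster mode uses a second way of building trees, based on the compulsive gambler process of Aldous, Lanoue and Salez [2]. Every block has a *leader*, and initially every point leads itself. In a *match* between the leaders of blocks $A$ and $B$, the blocks merge. The leader of $A$ leads the union with probability $|A|/(|A|+|B|)$, and otherwise the leader of $B$ does. The choice of the next match may depend on the past.

**Fact 6.** *Fix a subset $Z$ of the $n$ points, and let $\mathrm{led}(Z)\supseteq Z$ be the set of points that ever have a leader in $Z$. Then $\mathbb E|\mathrm{led}(Z)|\le(1+\ln n)|Z|$.*

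*Proof.* Fix $w\in Z$. The size of the block led by $w$, taken to be 0 once $w$ loses, is a nonnegative martingale starting at 1. By Doob's maximal inequality, it ever reaches $k$ with probability at most $1/k$. The points ever led by $w$ form the last block that $w$ leads. Their expected number is at most $\sum_{k\le n}1/k\le1+\ln n$. ∎

## 5 Roost

Our algorithm is called Roost, for Robust Online Organization by Sweeping Trees. It divides the stream into at most $L$ batches and extends a tree by one batch at a time. Recent batches are small and are redone often. This is the scheduling idea of Bentley and Saxe [6].

Let $x_1,x_2,\dots$ be the stream. *Epoch* $e$ consists of the times $n$ with $2^e\le n<2^{e+1}$. In this epoch put $b=\lceil2^{(e+1)/L}\rceil$, so that $n<b^L$. For $0\le j\le L$ define
$$
n_j=b^{L-j}\lfloor n/b^{L-j}\rfloor.
$$
Thus $n_0=0$ and $n_L=n$. The $j$th batch is $Y_j=\{x_k:n_{j-1}<k\le n_j\}$. Roost stores the trees
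$$
\mathcal T_0=\emptyset,\qquad\mathcal T_j=\mathtt{Extend}(\mathcal T_{j-1},Y_j)\quad(1\le j\le L),\tag{2}
$$
where an empty batch leaves the tree unchanged.

> **Algorithm 2:** $\mathtt{Insert}(x_n)$
>
> 1. If $n$ starts an epoch, compute all the trees in (2).
> 2. Otherwise, let $j$ be the least index such that $b^{L-j}$ divides $n$. Set $\mathcal T_j\leftarrow\mathtt{Extend}(\mathcal T_{j-1},Y_j)$, and let $\mathcal T_{j+1},\dots,\mathcal T_L$ point to $\mathcal T_j$.
> 3. Output $\mathcal T_L$.

In line 2, the numbers $n_0,\dots,n_{j-1}$ are the same as at time $n-1$, and $n_j=\dots=n_L=n$. So (2) is maintained.

**Theorem 2 (Main theorem).** *For every integer $L\ge1$, every dissimilarity and every arrival order, the deterministic algorithm Roost has the following properties.*

1. *After every insertion, its tree is $31^L$-robust.*
2. *The first $N$ insertions take $O(LN^{2+1/L}\log N)$ time in total.*
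3. *The first $N$ insertions move $O(LN^{1+1/L})$ leaves in total.*

*The constants hidden in parts 2 and 3 are absolute.*

*Proof.* Fix a time and a set $Z$. Start with $W_0=\emptyset$ and apply Fact 3 along (2). This gives covers $W_j$ of $Z\cap(Y_1\cup\dots\cup Y_j)$ in $\mathcal T_j$ with
$$
|W_j|\le31\bigl(|W_{j-1}|+|Z\cap Y_j|\bigr).
$$
Hence $|W_L|\le31^L|Z|$, which proves part 1.

Now fix an epoch $e$. Its first insertion takes $O(4^e(e+1)+L)$ time by Fact 5, because the batches are disjoint. It moves at most $2^e$ leaves.

Every other insertion makes one call to $\mathtt{Extend}$. A call with index $j$ has a batch of size less than $b^{L-j+1}$, and there are at most $2^{e+1}/b^{L-j}$ such calls in the epoch. So the batch sizes of all these calls sum to at most
$$
Lb\,2^{e+1}=O\bigl(L\,2^{e(1+1/L)}\bigr).\tag{3}
$$
By Fact 5, the epoch takes $O(L\,2^{e(2+1/L)}(e+1))$ time. Summing over epochs proves part 2.

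Consider a call with index $j$ and batch size $s$. By Fact 4, the new output agrees with $\mathcal T_{j-1}$ outside a set of at most $31s$ points. The previous output was obtained from the same tree $\mathcal T_{j-1}$ by a chain of extensions whose batches hold $s-1$ points in all. Applying Fact 4 along this chain shows that it agrees with $\mathcal T_{j-1}$ outside a set of at most $31(s-1)$ points. The insertion therefore moves at most $62s$ leaves. Summing (3) over epochs proves part 3. ∎

Choosing any integer $L>1/\varepsilon$ gives the bounds in the abstract. Fact 1 turns part 1 into a bound on dendrogram purity.

The factor $31^L$ comes from composing extensions. The randomized mode Roost-R composes only two, and then combines the resulting trees by matches. It gives up the bound on moves.

At time $n$, divide the stream into consecutive batches $Y_1,\dots,Y_r$ whose sizes are the powers of two in the binary expansion of $n$, in decreasing order. Store the trees
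$$
\mathcal P_i=\mathtt{Extend}(\emptyset,Y_i),\qquad\mathcal P_{ij}=\mathtt{Extend}(\mathcal P_i,Y_j)\quad(i<j).
$$
After each insertion, make every point a leader, and replay the merges of all stored trees in order of height, respecting each tree's own order. Whenever a replayed merge joins two nodes that each contain a current leader, these two leaders play a match.

By induction, each node formed in the replay contains at most one current leader. Any two points lie in a common stored tree, so only one leader remains at the end. The output is the tree formed by the matches.

**Theorem 3.** *Roost-R processes $N$ insertions in $O(N^2\log^2N)$ time in total. At any time $n\ge2$ and for every fixed $Z$, there is a random set $W\supseteq Z$ that always has the property in Definition 4 and satisfies $\mathbb E|W|=O(|Z|\log^2n)$. In particular, if $Z=\emptyset$ then the purity is 1 with certainty.*

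*Proof.* Write $z_i=|Z\cap Y_i|$. By Fact 3, the outliers in $\mathcal P_i$ have a cover of size at most $31z_i$, and those in $\mathcal P_{ij}$ have a cover of size at most $31^2(z_i+z_j)$. Let $Z'$ be the union of these covers, so that $|Z'|\le31^2r|Z|$. Put $W=\mathrm{led}(Z')$. Since $r\le1+\log_2n$, Fact 6 gives the bound on $\mathbb E|W|$.

Let $C$ be $t$-isolated outside $Z$, and stop the replay after all merges of height at most $t$. By Definition 5, no match so far has been between a point of $C\setminus Z'$ and a point outside $C\cup Z'$. A point outside $W$ never has a leader in $Z'$. Its current leader is therefore in $C$ exactly when the point itself is in $C$.

Any two points of $C\setminus Z'$ have by now been joined in some stored tree, so at most one of them is still a leader. If $C\setminus W$ is nonempty, the block of this leader meets $X\setminus W$ in exactly $C\setminus W$, as required.

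An insertion creates only one new batch, the last one. Its size $s$ is the largest power of two dividing $n$. By Fact 5, the trees that involve it take $O(ns\log n)$ time to build. The values of $s$ sum to $O(N\log N)$ over the stream. The stored trees have $O(n\log n)$ nodes in all, so sorting and replaying their merges takes $O(n\log^2n)$ time per insertion. ∎

## 6 Lower Bounds

We now examine how far Theorem 2 can be improved. Facts 7–9 use only Euclidean data and clusterings that are separable outside $Z$ in the original sense of [12]. We write $xy|w$ when some node contains $x$ and $y$ but not $w$.

### 6.1 Error and Time

**Fact 7.** *For all $z\ge1$ and $N\ge4z$, there are $N$ points on the line with the following property. For every cluster tree, there are a set $Z$ of $z$ points and a separable clustering of the other points such that making the tree pure requires deleting at least $z/3$ points in addition to $Z$.*

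*Proof.* Put $z$ points at each of $0,2,5,9$. Put all other points far from these and from each other, as singleton clusters. Deleting the group at $9$ makes $\{0,2\},\{5\}$ separable. Deleting the group at $0$ makes $\{2,5\},\{9\}$ separable. Deleting the group at $2$ makes $\{0\},\{5,9\}$ separable.

Suppose each of the three cases needs fewer than $z/3$ additional deletions. Then each group has a point that is not among the additional deletions in any case. Call these points $a,b,c,f$ from left to right. We obtain $ab|c$, $bc|f$ and $cf|a$. The first two relations imply $ac|f$, which contradicts the third. ∎

**Fact 8.** *A deterministic algorithm that accesses the data only through $d$, and attains purity 1 for every separable clustering, needs $\binom N2-N/2$ evaluations of $d$ in the worst case.*

*Proof.* Run it on a regular simplex. At most $N/2$ pairs of leaves are siblings in its output. If any other pair was never evaluated, shorten that distance slightly. The output does not change. However, this pair and the remaining singletons now form a separable clustering that the tree does not contain. ∎

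### 6.2 Moves

**Fact 9.** *Let $\lambda,k\ge1$ be integers, $q=3\lambda+1$ and $N=q^k$. There is a stream of $N$ points on the line on which every algorithm whose tree is always $\lambda$-robust moves at least $(N/q)\log_qN$ leaves in total. Some single insertion moves at least $N/q$ leaves.*

*Proof.* We nest the example of Fact 2. A gadget of depth 0 is a single point. A gadget of depth $j$, with position $p$ and scale $\sigma$, consists of four groups of depth-$(j-1)$ gadgets, presented in this order:

- $A$, made of $\lambda$ gadgets near $p$;
- $U$, made of one gadget near $p+10\sigma$;
- $B$, made of $\lambda$ gadgets near $p+21\sigma$;
- $U'$, made of $\lambda$ gadgets near $p+12\sigma$.

Each subgadget is given an unoccupied position within $\sigma/100$ of the stated one. Its scale $\sigma'\le\sigma/10^4$ is chosen so that $100\sigma'$ is smaller than every distance among its position and all earlier points. By induction, a gadget lies within $22\sigma$ of its position, and each group lies within $\sigma/10$ of its stated position. At the scale of the current gadget, all earlier points can be taken as singleton clusters. The stream is one gadget of depth $k$.

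Consider a gadget of depth $j$, and put $m=|U|=q^{j-1}$. When $B$ is complete, the clustering $A\cup U,\ B$ is separable. Hence $au|b$ for all $a\in A$, $u\in U$ and $b\in B$.

From then until the gadget is complete, the clustering into $A$, $B$, and $U$ together with the part of $U'$ seen so far is separable. These three sets are therefore nodes throughout.

When $U'$ is complete, take $Z=U$. The clustering $A,\ U'\cup B$ is separable outside $Z$. Robustness allows at most $(\lambda-1)m$ further deletions, so each of $A,U',B$ has a surviving point. Since $A$, $U\cup U'$ and $B$ are disjoint nodes, it follows that $ub|a$ for all $a\in A$, $u\in U$ and $b\in B$.

So some insertion of a point of $U'$ changes the arrangement of the three nodes. Its moved set meets every triple in $A\times U\times B$, and hence contains one of $A,U,B$ entirely. That accounts for at least $q^{j-1}$ moves.

In each such move, the current gadget is the smallest one that contains both the moved leaf and the inserted point. No move is therefore counted twice. There are $N/q^j$ gadgets of depth $j$, so each of the $k$ depths contributes $N/q$ moves. The outermost gadget gives the last claim. ∎

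Thus constant robustness requires $\Omega(\log N)$ amortized moves, and part 3 of Theorem 2 cannot be made a worst-case bound.

### 6.3 Weaker Assumptions

Robustness cannot be extended to clusters that are only connected at some threshold. Take the sets $A=\{-m,\dots,-1\}$, $B=\{1,\dots,m\}$ and $F=\{m+\frac32,\dots,2m+\frac12\}$ with unit spacing, together with the point $0$. At threshold 1, the set $A\cup\{0\}\cup B$ is a connected component. After deleting $0$, the set $B\cup F$ is a connected component at threshold $3/2$. A tree that contains the first needs at least $m$ deletions to contain the second.

A set $C$ is *strictly separated* in $S$ [4] if $d(x,y)<d(x,w)$ for all $x,y\in C$ and $w\in S\setminus C$. This condition is weaker than isolation. For it we obtain only a partial result, in which the tree is rebuilt after each insertion.

**Fact 10.** *A random tree can be built in $O(N^2\log N)$ time with the following property. For every fixed $Z$ there is a set $W\supseteq Z$ with $\mathbb E|W|\le(1+\ln N)|Z|$ such that, for every $C$ strictly separated in $X\setminus Z$, the set $C\setminus W$ is empty or is a node of the tree minus $W$.*

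*Proof.* Scan all pairs in order of distance, and hold a match whenever both points are still leaders. Let $W=\mathrm{led}(Z)$ and apply Fact 6.

Stop just before the first match between a leader $x\in C$ and a leader $w\notin C\cup Z$, or at the end if there is no such match. At this moment, a point outside $W$ has its leader in $C$ exactly when it is itself in $C$.

There is at most one leader in $C$. This is clear at the end of the scan. Otherwise, a second leader $y\in C$ would satisfy $d(x,y)<d(x,w)$ and would already have played $x$. So if $C\setminus W$ is nonempty, the block of the unique leader in $C$ meets $X\setminus W$ in exactly $C\setminus W$. ∎

## 7 Related Work

Our starting point is the purity theorem of Kobren et al. [12]. Ackerman and Dasgupta [1] had earlier studied the same separability condition for flat incremental clustering with bounded memory. Grinch [14] adds grafts to rotations and recovers the ground truth under model-based separation. That assumption includes strict separation, so without outliers it covers instances that Theorem 2 does not. It gives no bound in terms of the number of outliers, and Section 6.3 shows that chain-shaped clusters admit none. Other online and dynamic methods aim at an objective function [13] or at approximating agglomerative clustering [13, 16], and not at recovering a corrupted ground truth.

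The closest robustness results are offline. Balcan, Blum and Vempala [4] introduced strict separation with $z$ outliers and handle clusters of size at least $5z$. Balcan, Liang and Gupta [5] treat the more general good neighborhood property with a median test. Specialized to outliers, their theorem needs clusters larger than $6z$, takes the noise level as input, and runs in $O(N^{\omega+1})$ time, where $\omega$ is the matrix multiplication exponent. Both results assume less than isolation and misplace only $z$ points, but they apply only when $K=O(N/z)$. Theorem 2 has a larger constant in the error. In exchange it is online, has no noise parameter, and allows $K$ and $z$ both to be linear in $N$. Klutchnikoff, Poterie and Rouvière [11] analyze a variant of single linkage with randomly drawn outliers and a known number of clusters.

Ultrametric embedding with outliers [15, 9] deletes points until all remaining distances fit a tree, exactly or approximately. We place no such requirement on the distances within a cluster or among different clusters. Related hierarchies have also been built to fit ultrametrics in streams [7] and to approximate spanning trees under semi-random corruptions [3].

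Several of our tools are classical. Linkage by an order statistic of the cross distances goes back at least to D'Andrade [8], who used the median. Inequality (1) is the maximal inequality for a nested family of sets. The batch schedules follow Bentley and Saxe [6], and the matches and their martingale come from Aldous, Lanoue and Salez [2]. To our knowledge, Theorem 1 and its use for online updates are new.

## 8 Conclusion

The purity guarantee for online hierarchical clustering extends to data with adversarial outliers, with no restriction on the number or size of the clusters. For fixed $\varepsilon$, Roost has error within a constant factor of optimal, and its amortized time and number of moves are within a factor $N^\varepsilon$ of optimal.

Our results are theoretical, and we have not optimized the constant $31^L$. Two questions remain open. Can error $O(z)$ be achieved with polylogarithmically many amortized moves? Does Theorem 2 hold with strict separation in place of isolation?
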